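\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\FF}{\mathcal F}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\dom}{\operatorname{dom}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{Escaping paths, lower bounds and the $r_L$--density of weak subdifferentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Simons and Wang proved that a weak subdifferential of a proper lower semicontinuous function on a Banach space has stably $r_L$--dense graph if the function dominates $-a_0\|\cdot\|^2-b_0\|\cdot\|-c_0$ with $a_0<\frac12$. For functions that are bounded below on bounded sets, we find all the upper semicontinuous lower bounds $\phi$ that give this conclusion. They are those for which every function $\phi+\frac12\|\cdot-y\|^2-y^*$ is unbounded above along every path to infinity. We also find all those that give $r_L$--density. A radial bound $\rho(\|\cdot\|)$ gives either conclusion exactly when $\limsup_{t\to\infty}(\rho(t)+\frac12t^2)/t=+\infty$. Finally, we answer a question of Simons and Wang: their approximate Minty theorem has a converse if and only if the duality mapping is bi-Lipschitz.
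\end{abstract}

\section{Introduction}

Our aim is to determine which lower bounds on a lower semicontinuous function make the graph of its subdifferential $r_L$--dense, and which make it stably $r_L$--dense.

Throughout, $E$ is a nonzero real Banach space, $j:=\frac12\|\cdot\|^2$, and $J:=\partial j$ is the duality mapping. For $(x,x^*)\in E\times E^*$, put
\begin{equation}\label{RL}
r_L(x,x^*):=\tfrac12\|x\|^2+\tfrac12\|x^*\|^2+\scal{x}{x^*}\ \ge\ \tfrac12\big(\|x\|-\|x^*\|\big)^2.
\end{equation}

\begin{definition}[\cite{SW}]
A set $A\subseteq E\times E^*$ is \emph{$r_L$--dense} if $\inf r_L(A-c)=0$ for every $c\in E\times E^*$. It is \emph{stably $r_L$--dense} if, for every $c$, some bounded set $B\subseteq A$ satisfies $\inf r_L(B-c)=0$.
\end{definition}

The main result of Simons and Wang \cite[Theorem 3.2]{SW} states that $\gra\partial_wf$ is stably $r_L$--dense when $\partial_w$ is a weak subdifferential (Definition~\ref{WEAK}) and $f$ is a proper lower semicontinuous function with \emph{insignificant downside}, that is,
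\begin{equation}\label{DOWN}
f\ge-a_0\|\cdot\|^2-b_0\|\cdot\|-c_0\quad\hbox{for some }a_0<\tfrac12\hbox{ and }b_0,c_0\in\RR.
\end{equation}
Under the same growth condition, Lassonde \cite[Proposition 2.2]{La} had shown that $\partial f(y+\cdot)+J$ has dense range for every $y$. Simons has since developed $r_L$--density under the name \emph{quasidensity}, mainly for monotone sets \cite{S1,S2,S3}. His survey \cite[Section 3]{S2} restates the theorem with hypothesis \eqref{DOWN} and observes that this hypothesis is not necessary. We know of no later weakening of it.

For $c=(y,y^*)\in E\times E^*$, let
$$k_c:=j(\cdot-y)-y^*.$$
The arguments in \cite{La,SW} apply Ekeland's principle to $f+k_c$, and so they need this function to be bounded below. We apply the principle instead to the sum of $f$ and the value function of a constrained shortest path problem. The resulting condition is necessary as well as sufficient. Theorem~\ref{FORCE} shows that, among functions bounded below on bounded sets, an upper semicontinuous lower bound $\phi$ forces stable $r_L$--density if and only if
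\begin{equation}\label{PATH}
\sup_{t\ge0}\,(\phi+k_c)(\gamma(t))=+\infty\quad\hbox{for every $c$ and every escaping path }\gamma.
\end{equation}
Here an \emph{escaping path} is a continuous map $\gamma\colon[0,\infty)\to E$, piecewise affine on bounded intervals, such that $\|\gamma(t)\|\to\infty$. The same theorem characterizes the bounds that force $r_L$--density. Both statements come from Theorem~\ref{MAIN}, which treats one point $c$ and one tolerance $\eps\ge0$ at a time. The conditions remain necessary if only the Clarke--Rockafellar subdifferential is considered. We stress that these results classify lower bounds: a particular function, such as $-x^2$ on $\RR$, may have an $r_L$--dense subdifferential for other reasons.

Section~\ref{EXPLsec} makes the conditions explicit for radial bounds and, in Hilbert spaces, for bounds such that $\phi+j$ is convex. In particular, \eqref{DOWN} can be replaced by
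$$f(x)\ge-\tfrac12\|x\|^2+\|x\|\log(1+\|x\|),$$
and this inequality is needed only on a sequence of spheres with radii tending to infinity. Section~\ref{LIMsec} shows why our two standing assumptions are made. In Section~\ref{MINTYsec}, we settle the question raised in \cite[Remark 4.3]{SW}.

We use the following notation. The class $\FF$ consists of the proper lower semicontinuous functions $f\colon E\to(-\infty,+\infty]$ that are bounded below on bounded sets. The last requirement is automatic under \eqref{DOWN}, and also when $\dim E<\infty$. We norm $E\times E^*$ by $\|(x,x^*)\|^2=\|x\|^2+\|x^*\|^2$. If $P(x,v)$ is positively homogeneous in $v$ and $\pi$ is a piecewise $C^1$ path, then $\int_\pi P:=\int P(\pi(t),\dot\pi(t))\,dt$. We write $\pi[0,t]$ for the restriction of $\pi$ to $[0,t]$, and $[x,x']$ for the segment traversed from $x$ to $x'$.

\section{Weak subdifferentials and the cost of a path}

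\begin{definition}[\cite{SW}]\label{WEAK}
A \emph{weak subdifferential} assigns a multifunction $\partial_wf\colon E\rightrightarrows E^*$ to every proper lower semicontinuous $f$, subject to two rules.
\begin{enumerate}
\item[(i)] If $x$ is a strict global minimizer of $f$, then $0\in\partial_wf(x)$.
\item[(ii)] If $h\colon E\to\RR$ is convex and continuous, then $\partial_w(f+h)(x)\subseteq\partial_wf(x)+\partial h(x)$.
\end{enumerate}
\end{definition}

One example is the Clarke--Rockafellar subdifferential $\partial_{CR}$; see \cite[Section 2]{SW} and \cite{Cl}. Recall that $s^*\in\partial_{CR}f(s)$ when $s\in\dom f$ and $\scal{v}{s^*}\le\alpha$ for every $(v,\alpha)$ that is Clarke tangent to the epigraph of $f$ at $(s,f(s))$. A vector $w$ is Clarke tangent to $K$ at $z$ if, whenever $z_n\to z$ in $K$ and $\tau_n\downarrow0$, there are $w_n\to w$ with $z_n+\tau_nw_n\in K$.

\begin{fact}[Ekeland \cite{Ek}]\label{EKE}
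Let $F\subseteq E$ be nonempty and closed, let $g\colon F\to\RR$ be lower semicontinuous and bounded below, and let $\beta>0$. Then some $s\in F$ satisfies $g(x)+\beta\|x-s\|\ge g(s)$ for all $x\in F$.
\end{fact}

Definition~\ref{WEAK} mentions only global minima. On $\FF$, it also detects local ones.

\begin{lemma}\label{LOCAL}
Let $f\in\FF$, let $h\colon E\to\RR$ be convex and continuous, and let $s\in\dom f$ be a local minimizer of $f+h$. Then $0\in\partial_wf(s)+\partial h(s)$.
\end{lemma}

\begin{proof}
Since $h$ has a continuous affine minorant, $g:=f+h$ belongs to $\FF$. Choose $r>0$ with $g(x)\ge g(s)$ for $\|x-s\|\le2r$. For $n\ge1$, choose $a_n\ge0$ with $g(x)\ge g(s)-a_nr$ for $\|x-s\|\le(n+2)r$. Put
$$h_1(x):=\|x-s\|^2+\sum_{n\ge1}a_n\big(\|x-s\|-nr\big)^+.$$
On a bounded set only finitely many terms are nonzero, so $h_1$ is convex and continuous. Also $\partial h_1(s)=\{0\}$. When $\|x-s\|\ge(n+1)r$, the $n$th term is at least $a_nr$. Hence $s$ is a strict global minimizer of $g+h_1$. Now apply rule (i), and then rule (ii) twice.
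\end{proof}

The next lemma will supply counterexamples.

\begin{lemma}\label{CURVE}
Let $\gamma\colon[0,\infty)\to E$ be a $C^1$ homeomorphism onto a closed set, and let $a\colon[0,\infty)\to\RR$ be $C^1$. Put $f(\gamma(t)):=a(t)$, and $f:=+\infty$ off the curve. Then $f$ is proper and lower semicontinuous, and
$$s^*\in\partial_{CR}f(\gamma(t))\quad\Longrightarrow\quad\scal{\dot\gamma(t)}{s^*}\le a'(t).$$
If $\|\gamma(t)\|\to\infty$, then $f\in\FF$.
\end{lemma}

\begin{proof}
Only the displayed implication needs an argument. Let $(\gamma(t_n),b_n)\to(\gamma(t),a(t))$ in the epigraph of $f$, and let $\tau_n\downarrow0$. Then $t_n\to t$, so
$$w_n:=\tau_n^{-1}\big(\gamma(t_n+\tau_n)-\gamma(t_n),\ a(t_n+\tau_n)-a(t_n)\big)\to(\dot\gamma(t),a'(t)).$$
The point $(\gamma(t_n),b_n)+\tau_nw_n$ is again in the epigraph. Thus $(\dot\gamma(t),a'(t))$ is a Clarke tangent vector.
\end{proof}

Fix $c=(y,y^*)$ and write $k:=k_c$. For $\eps\ge0$, let $\partial_\eps k(x)$ be the set of $x^*$ with $k(x)+k^*(x^*)\le\scal{x}{x^*}+\eps$. Since $k^*(x^*)=j^*(x^*+y^*)+\scal{y}{x^*+y^*}$, we have
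\begin{equation}\label{GAP}
r_L\big((s,s^*)-c\big)\le\eps\quad\Longleftrightarrow\quad-s^*\in\partial_\eps k(s).
\end{equation}
Together with \eqref{RL}, this gives
\begin{equation}\label{BOUND}
x^*\in\partial_\eps k(x)\quad\Longrightarrow\quad\|x^*\|\le\|x-y\|+\|y^*\|+\sqrt{2\eps}.
\end{equation}

\begin{fact}[See {\cite[Section 2.4]{Za}}]\label{SUPP}
For $\eps\ge0$, the set $\partial_\eps k(x)$ is nonempty, convex and weak$^*$ compact. Its support function is
$$p_\eps(x,v):=\max_{x^*\in\partial_\eps k(x)}\scal{v}{x^*}=\inf_{\tau>0}\frac{k(x+\tau v)-k(x)+\eps}{\tau}.$$
\end{fact}

We suppress the dependence of $p_\eps$ on $c$, and regard $\int_\pi p_\eps$ as the cost of $\pi$. By the second formula, $p_\eps$ is upper semicontinuous on $E\times E$, and $p_{\eps'}\downarrow p_\eps$ as $\eps'\downarrow\eps$. By \eqref{BOUND}, $|p_\eps(x,v)|$ is at most a constant multiple of $\|v\|$ when $x$ ranges over a bounded set. Finally, $p_0$ is the directional derivative of the locally Lipschitz function $k$. So, for a piecewise $C^1$ path $\pi$ from $x$ to $x'$,
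\begin{equation}\label{EXACT}
\int_\pi p_\eps\ge\int_\pi p_0=k(x')-k(x).
\end{equation}

We need a form of the continuity of the $\eps$--subdifferential, a property that goes back to Asplund and Rockafellar \cite{AR}.

\begin{lemma}\label{ROOM}
Let $0\le\eps<\eps'$ and $R>0$. For all sufficiently small $\delta>0$,
$$p_\eps(z,v)+\delta\|v\|\le p_{\eps'}(s,v)\quad\hbox{whenever }\|s\|\le R,\ \|z-s\|\le\delta\hbox{ and }v\in E.$$
\end{lemma}

\begin{proof}
The function $r_L$ is uniformly continuous on bounded sets. So \eqref{GAP} and \eqref{BOUND} show that, for small $\delta$ and all such $s$ and $z$, we have $x^*+u^*\in\partial_{\eps'}k(s)$ whenever $x^*\in\partial_\eps k(z)$ and $\|u^*\|\le\delta$. Now take support functions.
\end{proof}

\begin{lemma}\label{SMOOTH}
Let $\phi\colon E\to[-\infty,+\infty]$ be upper semicontinuous, $\eps\ge0$ and $\lambda\in\RR$. Suppose that an escaping path $\gamma$ satisfies
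\begin{equation}\label{CHEAP}
\phi(\gamma(t))+\int_{\gamma[0,t]}p_\eps\le\lambda\quad\hbox{for all }t\ge0.
\end{equation}
Then \eqref{CHEAP}, with $\lambda+3$ in place of $\lambda$, holds for some injective $C^1$ curve $[0,\infty)\to E$ that tends to infinity in norm.
\end{lemma}

\begin{proof}
We first erase loops, in the usual chronological manner. Write $\gamma$ as a sequence of nondegenerate segments. Each bounded set meets only finitely many of them. Mark all their endpoints, and every point that is the sole intersection point of two of them. Subdivide each segment at the finitely many marked points on it. The path now consists of edges $[v_n,v_{n+1}]$, $n\ge0$, any two of which either coincide as sets or share at most an endpoint.

Let $n_0$ be the last index $n$ with $v_n=v_0$, and let $n_{i+1}$ be the last index $n$ with $v_n=v_{n_i+1}$. The points $v_{n_i}$ are distinct, so the edges $[v_{n_i},v_{n_i+1}]$ form an injective escaping path. Each initial part of it is obtained from an initial part of $\gamma$, with the same endpoint, by deleting closed loops. Loops have nonnegative cost by \eqref{EXACT}, so \eqref{CHEAP} is preserved.

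Thus we may assume that $\gamma$ is injective and parametrized by arclength, with vertices at times $0=t_0<t_1<\cdots$. We now round the corners. For $n\ge1$, let $B_n$ be the closed ball with center $\gamma(t_n)$ and radius $r_n\in(0,1]$. Choose the radii so small that the $B_n$ are disjoint and:
\begin{itemize}
\item $\gamma^{-1}(B_n)=[t_n-r_n,t_n+r_n]\subset(t_{n-1},t_{n+1})$;
\item $\phi<\lambda+1-\int_{\gamma[0,t_n]}p_\eps$ on $B_n$;
\item $2r_n|p_\eps(x,v)|\le2^{-n}$ for $x\in B_n$ and $\|v\|\le1$.
\end{itemize}
Let $d$ and $d'$ be the incoming and outgoing unit directions at $t_n$. For $|\tau|\le r_n$, replace $\gamma(t_n+\tau)$ by
$$\gamma(t_n)-\frac{(r_n-\tau)^2}{4r_n}\,d+\frac{(r_n+\tau)^2}{4r_n}\,d'.$$
This arc lies in $B_n$, matches $\gamma$ to first order at both ends, and has its velocity in the segment $[d,d']$. Since $d'\ne-d$, that segment misses $0$, so some functional is strictly increasing along the arc. The new curve is therefore injective and $C^1$, and it tends to infinity. Its cost up to time $t$ differs by at most $\sum_n2\cdot2^{-n}=2$ from the old cost up to time $t_n$ if $|t-t_n|\le r_n$, and from the old cost up to time $t$ if there is no such $n$. This gives the bound $\lambda+3$.
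\end{proof}

\section{The lower bounds that force $r_L$--density}

\begin{definition}
Let $c\in E\times E^*$ and $\eps\ge0$. A function $\phi\colon E\to[-\infty,+\infty]$ is a \emph{$(c,\eps)$--barrier} if every escaping path $\gamma$ satisfies
$$\sup_{t\ge0}\Big[\phi(\gamma(t))+\int_{\gamma[0,t]}p_\eps\Big]=+\infty.$$
\end{definition}

By \eqref{EXACT}, $\phi$ is a $(c,0)$--barrier exactly when $\phi+k_c$ is unbounded above on every escaping path.

\begin{theorem}\label{MAIN}
Let $\phi\colon E\to[-\infty,+\infty]$ be upper semicontinuous, $c\in E\times E^*$ and $\eps\ge0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\phi$ is a $(c,\eps)$--barrier.
\item[(b)] For every weak subdifferential $\partial_w$ and every $f\in\FF$ with $f\ge\phi$, there is a bounded set $B\subseteq\gra\partial_wf$ with $\inf r_L(B-c)\le\eps$.
\item[(c)] The assertion in (b) holds for $\partial_w=\partial_{CR}$.
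\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Suppose that (b) fails for $\partial_w$ and $f$. We shall construct an escaping path that violates (a). Since $f\in\FF$, it has a real minorant that is a continuous function of the norm. Replacing $\phi$ by its maximum with this minorant, we may assume that $\phi$ is bounded below on bounded sets.

\emph{Step 1: a larger cost for which descent is always possible.} By \eqref{GAP}, \eqref{BOUND} and the failure of (b), for each $n\ge1$ there is $\eps_n>\eps$ such that
\begin{equation}\label{FAIL}
(s,s^*)\in\gra\partial_wf\hbox{ and }\|s\|\le n\quad\Longrightarrow\quad r_L\big((s,s^*)-c\big)>\eps_n.
\end{equation}
Take $\delta_n$ from Lemma~\ref{ROOM} with $R=n$ and $\eps'=\eps_n$, arranging that $1\ge\delta_1\ge\delta_2\ge\cdots$. Let $\eta$ be the piecewise linear function of $\|x\|$ that equals $\delta_{m+2}/2$ when $\|x\|=m$, for $m=0,1,\dots$. Then $\eta$ is continuous and bounded away from $0$ on bounded sets, and $\eta(x)\le\delta_n/2$ when $\|x\|\ge n-2$. Put
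$$P(x,v):=p_\eps(x,v)+\eta(x)\|v\|.$$
We claim that no $s\in\dom f$ is a local minimizer of
\begin{equation}\label{NOMIN}
x\mapsto f(x)+\int_{[s,x]}P+\eta(s)\|x-s\|.
\end{equation}
Indeed, choose $n\ge1$ with $n-1\le\|s\|\le n$. If $\|x-s\|\le\delta_n$, then $\eta\le\delta_n/2$ on $[s,x]$, so Lemma~\ref{ROOM} gives
$$\int_{[s,x]}P+\eta(s)\|x-s\|\le p_{\eps_n}(s,x-s)=:h(x).$$
Both sides vanish at $s$. Hence, if $s$ were a local minimizer of \eqref{NOMIN}, it would be one of $f+h$. By Fact~\ref{SUPP}, $h$ is convex and continuous with $\partial h(s)=\partial_{\eps_n}k(s)$. Lemma~\ref{LOCAL} and \eqref{GAP} would then contradict \eqref{FAIL}.

\emph{Step 2: long polygons.} Let $u\in\dom f$ and $\lambda>f(u)$. Call a finite polygonal path $\pi$ starting at $u$ \emph{admissible} if
$$\phi(\pi(t))+\int_{\pi[0,t]}P<\lambda\quad\hbox{for all }t.$$
Let $V(x)$ be the infimum of $\int_\pi P$ over the admissible paths ending at $x$, with $V(x)=+\infty$ if there are none. By \eqref{EXACT}, $V\ge k-k(u)$. The constant path is admissible, so $V(u)=0$. We shall prove that the set
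$$F:=\{x\in E: f(x)+V(x)\le f(u)\}$$
is unbounded.

First, suppose that $x\in E$, $b\in\RR$ and $\phi(x)+b<\lambda$. Then there is $\delta>0$ such that
\begin{equation}\label{EXTEND}
V(x'')\le V(x')+\int_{[x',x'']}P
\end{equation}
whenever $x'$ and $x''$ are within $\delta$ of $x$ and $V(x')<b+\delta$. To see this, take $\theta>0$ with $\phi(x)+b+2\theta<\lambda$. Choose $\delta\le\theta$ so that $\phi+b+2\theta<\lambda$ on the ball of radius $\delta$ about $x$, and so that the integral of $P$ over any segment in that ball is at most $\theta$. An admissible path $\pi$ to $x'$ with $\int_\pi P<b+\delta$ then remains admissible when $[x',x'']$ is appended. Taking the infimum over $\pi$ gives \eqref{EXTEND}.

Next, $\{f+V\le\mu\}$ is closed for every $\mu<\lambda$. Indeed, let $x_n$ belong to this set and $x_n\to x$. Both $f$ and $V$ are bounded below on bounded sets, so, after passing to a subsequence, $V(x_n)\to b\in\RR$. By the lower semicontinuity of $f$,
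$$\phi(x)+b\le f(x)+b\le\mu<\lambda.$$
Now \eqref{EXTEND}, with $x'=x_n$ and $x''=x$, gives $V(x)\le b$ in the limit. Thus $f(x)+V(x)\le\mu$.

It follows that $F$ is closed and that $f+V$ is lower semicontinuous on $F$. Also $u\in F$. Suppose that $F$ is bounded. Then $f+V$ is bounded below on $F$, and $\beta:=\inf_F\eta>0$. Fact~\ref{EKE} provides $s\in F$ with
$$f(x)+V(x)+\eta(s)\|x-s\|\ge f(s)+V(s)$$
for all $x\in F$. By the definition of $F$, this also holds for $x\notin F$. Since $\phi(s)+V(s)\le f(u)<\lambda$, \eqref{EXTEND} gives $V(x)\le V(s)+\int_{[s,x]}P$ for $x$ near $s$. So $s$ is a local minimizer of \eqref{NOMIN}, contrary to Step 1.

Thus $F$ is unbounded. Consequently, there are admissible paths $\pi$ whose endpoints $u'$ have arbitrarily large norm and satisfy $f(u')+\int_\pi P<\lambda$.

\emph{Step 3: an escaping path.} Fix $u_0\in\dom f$. Given $u_{n-1}$, apply Step 2 with $u=u_{n-1}$ and $\lambda=f(u_{n-1})+2^{-n}$ to obtain such a path, ending at a point $u_n\in\dom f$ with $\|u_n\|\ge n$. Parametrize it by $[n-1,n]$, and let $\gamma$ be the concatenation of these paths. By induction, $f(u_n)+\int_{\gamma[0,n]}P\le f(u_0)+1-2^{-n}$. Admissibility then gives
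\begin{equation}\label{TOTAL}
\phi(\gamma(t))+\int_{\gamma[0,t]}P\le f(u_0)+1\quad\hbox{for all }t\ge0.
\end{equation}
Combining this with \eqref{EXACT}, we obtain
$$\int_0^t\eta(\gamma)\|\dot\gamma\|\le f(u_0)+1+k(u_0)-(\phi+k)(\gamma(t)).$$
Suppose that $\|\gamma(t)\|\le R$ for some $R$ and arbitrarily large $t$. Since $\phi+k$ is bounded below on bounded sets, $\int_0^\infty\eta(\gamma)\|\dot\gamma\|$ is finite. But $\|u_n\|\to\infty$, so $\gamma$ crosses the shell $R\le\|x\|\le R+1$ infinitely often, and $\eta$ is bounded away from $0$ on that shell. This is impossible. Hence $\gamma$ is an escaping path. Since $P\ge p_\eps$, \eqref{TOTAL} contradicts (a).

\smallskip
(b)$\Rightarrow$(c) holds because $\partial_{CR}$ is a weak subdifferential.

\smallskip
(c)$\Rightarrow$(a). Suppose that (a) fails. Lemma~\ref{SMOOTH} gives $\lambda\in\RR$ and an injective $C^1$ curve $\gamma$ that tends to infinity and satisfies \eqref{CHEAP}. Such a curve is a homeomorphism onto a closed set.

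The function $w(t):=p_\eps(\gamma(t),\dot\gamma(t))$ is upper semicontinuous and locally bounded. On $I_n:=[n-1,n+1]\cap[0,\infty)$, it is therefore a decreasing limit of continuous functions. So there is a continuous $q_n>w$ on $I_n$ with $\int_{I_n}(q_n-w)\le2^{-n-1}$. Then $q(t):=\sum_{n\ge0}(1-|t-n|)^+q_n(t)$ is continuous, $q>w$, and $\int_0^\infty(q-w)\le1$. Let $f\in\FF$ be the function of Lemma~\ref{CURVE} with
$$a(t):=\lambda+1-\int_0^tq.$$
By \eqref{CHEAP}, $a(t)\ge\lambda-\int_0^tw\ge\phi(\gamma(t))$, and so $f\ge\phi$.

Let $B\subseteq\gra\partial_{CR}f$ be bounded. There is $T$ such that every element of $B$ has the form $(\gamma(t),s^*)$ with $t\le T$. As $\eps'\downarrow\eps$, the open sets $\{t: p_{\eps'}(\gamma(t),\dot\gamma(t))<q(t)\}$ increase and cover $[0,T]$. Hence one of them, with $\eps'>\eps$, contains $[0,T]$. For $(\gamma(t),s^*)\in B$, Lemma~\ref{CURVE} now gives
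$$\scal{\dot\gamma(t)}{-s^*}\ge q(t)>p_{\eps'}(\gamma(t),\dot\gamma(t)).$$
Thus $-s^*\notin\partial_{\eps'}k(\gamma(t))$. By \eqref{GAP}, $\inf r_L(B-c)\ge\eps'>\eps$, so (c) fails.
\end{proof}

\begin{remark}
Building descent curves from Ekeland's principle is an established technique; see Drusvyatskiy, Ioffe and Lewis \cite{DIL} and the references there. Their construction uses compactness to pass from polygons to a curve on which $f$ decreases. No compactness is needed above, because only $\phi$ has to be controlled along the edges of the polygons.
\end{remark}

\begin{definition}
A function $\phi$ \emph{forces} (stable) $r_L$--density if $\gra\partial_wf$ is (stably) $r_L$--dense for every weak subdifferential $\partial_w$ and every $f\in\FF$ with $f\ge\phi$.
\end{definition}

\begin{theorem}\label{FORCE}
Let $\phi\colon E\to[-\infty,+\infty]$ be upper semicontinuous.
\begin{enumerate}
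\item[(i)] $\phi$ forces stable $r_L$--density if and only if \eqref{PATH} holds.
\item[(ii)] $\phi$ forces $r_L$--density if and only if it is a $(c,\eps)$--barrier for all $c\in E\times E^*$ and all $\eps>0$.
\end{enumerate}
If either condition fails, then the corresponding conclusion fails for $\partial_{CR}f$, for some $f\in\FF$ with $f\ge\phi$.
\end{theorem}

\begin{proof}
The assertions about stable $r_L$--density are Theorem~\ref{MAIN} with $\eps=0$. Sufficiency in (ii) follows from the same theorem on letting $\eps\downarrow0$. If $\phi$ is not a $(c,\eps)$--barrier for some $\eps>0$, then Theorem~\ref{MAIN}(c) fails for some $f$. Taking singletons for $B$, we see that $r_L(\cdot-c)>\eps$ on the whole of $\gra\partial_{CR}f$.
\end{proof}

\section{Explicit growth conditions}\label{EXPLsec}

For radial bounds, no semicontinuity is needed.

\begin{theorem}\label{RADIAL}
For an arbitrary function $\rho\colon[0,\infty)\to[-\infty,+\infty]$, the following are equivalent.
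\begin{enumerate}
\item[(a)] $\limsup_{t\to\infty}\big(\rho(t)+\frac12t^2\big)/t=+\infty$.
\item[(b)] $\rho(\|\cdot\|)$ forces stable $r_L$--density.
\item[(c)] $\gra\partial_{CR}f$ is $r_L$--dense for every $f\in\FF$ with $f\ge\rho(\|\cdot\|)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Choose $t_n$ strictly increasing to $\infty$ with $\rho(t_n)\ge nt_n-\frac12t_n^2$. Let $\phi:=nt_n-\frac12t_n^2$ on the sphere $\|x\|=t_n$, and $\phi:=-\infty$ off these spheres. Then $\phi$ is upper semicontinuous and $\phi\le\rho(\|\cdot\|)$. On the $n$th sphere, $\phi+k_c\ge(n-\|y\|-\|y^*\|)t_n$. An escaping path meets all but finitely many of the spheres, so \eqref{PATH} holds.

(b)$\Rightarrow$(c) is clear.

(c)$\Rightarrow$(a). If (a) fails, there are $b\in\RR$ and $t_0>0$ with $\rho(t)\le bt-\frac12t^2$ for $t\ge t_0$. Take a unit vector $e$ and put
\begin{equation}\label{RAY}
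f(te):=bt-\tfrac12t^2\quad(t\ge t_0),\qquad f:=+\infty\hbox{ elsewhere}.
\end{equation}
Choose $y^*$ with $\scal{e}{y^*}=b+1$. If $s^*\in\partial_{CR}f(te)$, then Lemma~\ref{CURVE} gives $m:=\scal{e}{y^*-s^*}\ge t+1$. Hence $r_L(te,s^*-y^*)\ge\frac12(m-t)^2\ge\frac12$, and (c) fails.
\end{proof}

\begin{remark}
The choice $\rho(t)=-a_0t^2-b_0t-c_0$ with $a_0<\frac12$ recovers \cite[Theorem 3.2]{SW}. In general, $\gra\partial_wf$ is stably $r_L$--dense whenever $f\in\FF$ and
$$\limsup_{t\to\infty}\ \frac1t\inf_{\|x\|=t}(f+j)(x)=+\infty.$$
Such a function need not have any quadratic minorant. The use of values on a sphere to find subgradients inside it is familiar from approximate Rolle theorems, such as that of Azagra and Deville \cite{AD}. In the next example, the set where the bound is finite does not enclose the origin at all.
\end{remark}

\begin{example}
In $\ell^2$, let $U_n$ be the set of points at distance less than $1$ from the segment $[0,ne_n]$. Let $\phi:=-\infty$ on the unbounded, star-shaped open set $U:=\bigcup_nU_n$, and $\phi:=0$ elsewhere. The sets $U_n$ are bounded, and they are pairwise disjoint outside the ball of radius $3$. So an escaping path lies outside $U$ at arbitrarily late times. Since $k_c(x)\to\infty$ as $\|x\|\to\infty$, \eqref{PATH} holds, and $\phi$ forces stable $r_L$--density.
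\end{example}

To use Theorem~\ref{FORCE}(ii), we need a lower estimate for the cost. Its last term is the weighted length associated with Cerami's condition in critical point theory \cite{Ce}.

\begin{lemma}\label{COST}
Let $0<\theta\le1$ and $g:=k_c+\theta\|\cdot-y\|$. For every escaping path $\gamma$,
$$\int_{\gamma[0,t]}p_{4\theta}\ge g(\gamma(t))-g(\gamma(0))+\theta\int_0^t\frac{\|\dot\gamma\|}{1+\|\gamma-y\|}.$$
\end{lemma}

\begin{proof}
Fix $x$, and put $\nu:=\|x-y\|$ and $\omega:=\theta/(1+\nu)$. Let $z^*$ be a subgradient of the norm at $x-y$, let $\|u^*\|\le\omega$, and put $x^*:=(\nu+\theta)z^*+u^*$. Then
\begin{align*}
r_L(x-y,-x^*)&\le\tfrac12\nu^2+\tfrac12(\nu+\theta+\omega)^2-(\nu+\theta)\nu+\nu\omega\\
&=2\nu\omega+\tfrac12(\theta+\omega)^2\le4\theta.
\end{align*}
By \eqref{GAP}, $x^*-y^*\in\partial_{4\theta}k_c(x)$. Maximizing over $z^*$ and $u^*$ gives $p_{4\theta}(x,v)\ge g'(x;v)+\omega\|v\|$. Now integrate along $\gamma$.
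\end{proof}

\begin{corollary}\label{DENSE}
Let $f$ be proper and lower semicontinuous, and suppose that $f+k_c$ is bounded below for a dense set of $c\in E\times E^*$. Then $\gra\partial_wf$ is $r_L$--dense.
\end{corollary}

\begin{proof}
The hypothesis implies that $f\in\FF$. Fix $c=(y,y^*)$ and $0<\theta\le1$. Choose $c'=(z,z^*)$ and $m\in\RR$ with $\sigma:=\|y-z\|+\|y^*-z^*\|<\theta$ and $\phi:=m-k_{c'}\le f$. The function $k_{c'}-k_c-\sigma\|\cdot\|$ is bounded above, so $\phi+k_c+\theta\|\cdot-y\|$ tends to $+\infty$ at infinity. By Lemma~\ref{COST}, $\phi$ is a $(c,4\theta)$--barrier. Apply Theorem~\ref{MAIN} and let $\theta\downarrow0$.
\end{proof}

\begin{corollary}
Let $H$ be a Hilbert space, let $\psi\colon H\to\RR$ be convex and continuous, and let $\phi:=\psi-j$.
\begin{enumerate}
\item[(i)] $\phi$ forces stable $r_L$--density if and only if $\psi^*$ is finite everywhere.
\item[(ii)] $\phi$ forces $r_L$--density if and only if $\lim_{t\to\infty}\psi(tv)/t=+\infty$ for every $v\ne0$.
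\end{enumerate}
\end{corollary}

\begin{proof}
Up to an additive constant, $\phi+k_c=\psi-\scal{\cdot}{z}$, where $z:=y+y^*$.

(i) Suppose that $\psi^*$ is finite. The inequality $\scal{x}{w}\le\psi^*(z+w)+\psi(x)-\scal{x}{z}$ shows that the sublevel sets of $\psi-\scal{\cdot}{z}$ are weakly bounded, hence bounded. So \eqref{PATH} holds. Conversely, if $\psi^*(z)=+\infty$, then the convex set $K:=\{\psi-\scal{\cdot}{z}\le0\}$ is unbounded. By uniform boundedness, there are $w\in H$ and $x_n\in K$ with $\scal{x_n}{w}\to+\infty$. The polygon through the $x_n$ is an escaping path in $K$, so \eqref{PATH} fails.

(ii) The limit equals $\sup\{\scal{v}{z}:z\in\dom\psi^*\}$. If it is infinite for every $v\ne0$, then the convex set $\dom\psi^*$ is dense, and Corollary~\ref{DENSE} applies. Otherwise, there are a unit vector $e$ and $b\in\RR$ with $\psi(te)\le bt$ for all large $t$. Then \eqref{RAY} gives a counterexample.
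\end{proof}

For instance, on $\ell^2$ the bound $\phi(x)=-\frac12\sum_{n\ge1}(1-\frac1n)x_n^2$ forces $r_L$--density but not stable $r_L$--density. Its infimum on the sphere of radius $t$ is exactly $-\frac12t^2$.

When $\dim E=1$, the two conditions in Theorem~\ref{FORCE} coincide. Indeed, an escaping path then covers a half-line, so \eqref{RAY} applies whenever \eqref{PATH} fails. In every other Banach space they differ.

\begin{example}
Let $\dim E\ge2$, let $u$ be a unit vector, and put $r_n:=1+\frac12\log n$. The sets
$$W_n:=\big\{x:\ \|x\|=r_n,\ \|x-(-1)^nr_nu\|\ge r_n/2\big\}\qquad(n\ge1)$$
are spheres with openings on alternate sides. Let $\phi:=0$ on the closed set $W:=\bigcup_nW_n$, and $\phi(x):=-\exp\|x\|$ elsewhere. The shells between consecutive spheres are connected, so some escaping path avoids $W$. Along it, $\phi+j\to-\infty$. Thus $\phi$ does not force stable $r_L$--density.

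Now fix $c$, $\theta\in(0,1]$ and an escaping path $\gamma$. If $\gamma$ meets $W$ at arbitrarily late times, then $\phi+k_c$ is unbounded above on $\gamma$. Otherwise, for large $n$, the first time $\tau_n$ with $\|\gamma(\tau_n)\|=r_n$ satisfies $\|\gamma(\tau_n)-(-1)^nr_nu\|<r_n/2$. Between $\tau_n$ and $\tau_{n+1}$, the path stays in the ball of radius $r_{n+1}$ and has length at least $r_{n+1}/2$. This part adds at least $1/(4+2\|y\|)$ to the last integral in Lemma~\ref{COST}. So $\int_{\gamma[0,\tau_n]}p_{4\theta}$ grows at least linearly in $n$, whereas $\phi(\gamma(\tau_n))\ge-3\sqrt n$. Hence $\phi$ is a $(c,4\theta)$--barrier, and it forces $r_L$--density.
\end{example}

\section{Two limiting examples}\label{LIMsec}

The first example shows that boundedness below on bounded sets cannot be omitted from the definition of $\FF$.

\begin{example}
In $L^2(\RR)$, let $g(\xi):=\exp(-\xi^2)$ and $\gamma(t):=g(\cdot-t)$ for $t\ge0$. Since
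$$\|\gamma(t)-\gamma(t')\|^2=2\|g\|^2\big(1-\exp(-(t-t')^2/2)\big),$$
the $C^1$ curve $\gamma$ is a homeomorphism onto a closed set. Let $f$ be as in Lemma~\ref{CURVE}, with $a(t):=-t$. Then $f=+\infty$ outside a ball, so $f$ has a radial lower bound satisfying Theorem~\ref{RADIAL}(a). However, $\scal{\dot\gamma}{\gamma}=0$. So, for $s=\gamma(t)$ and $s^*\in\partial_{CR}f(s)$, we have $\scal{\dot\gamma(t)}{s+s^*}\le-1$. Thus $r_L(s,s^*)=\frac12\|s+s^*\|^2\ge1/(2\|g'\|^2)$, and $\gra\partial_{CR}f$ is not $r_L$--dense.
\end{example}

The second example shows that Theorem~\ref{FORCE} can fail for a lower semicontinuous $\phi$.

\begin{example}
Let $E=\ell^1(\Gamma)$ with $\Gamma$ uncountable. For each $x\in E$, choose a coordinate unit vector $e(x)$ whose index is outside the support of $x$. For a proper lower semicontinuous $g$ and $x\in\dom g$, put
$$\partial_wg(x):=\Big\{x^*:\ \scal{e(x)}{x^*}\le\liminf_{t\downarrow0}\frac{g(x+te(x))-g(x)}t\Big\},$$
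and put $\partial_wg(x):=\varnothing$ otherwise. Rule (i) of Definition~\ref{WEAK} is clear. Rule (ii) holds because $h'(x;e(x))=\scal{e(x)}{z^*}$ for some $z^*\in\partial h(x)$.

Let $K$ be the closed set of points whose coordinates all lie in $\{0,1,\frac12,\frac13,\dots\}$, a variant of complete Erd\H os space. Let $f:=-j-\|\cdot\|$ on $K$, and $f:=+\infty$ elsewhere. Then $f\in\FF$. Since $K$ contains no nondegenerate segment, $\phi:=f$ satisfies \eqref{PATH}. But if $s\in K$, then $s+e(s)/n$ belongs to $K$ and has norm $\|s\|+1/n$. So every $s^*\in\partial_wf(s)$ satisfies $\scal{e(s)}{s^*}\le-\|s\|-1$, and \eqref{RL} gives $r_L(s,s^*)\ge\frac12$.
\end{example}

\section{The converse of an approximate Minty theorem}\label{MINTYsec}

Let $G:=\gra(-J)$, which is the zero set of $r_L$. Simons and Wang proved that $A-G$ is dense in $E\times E^*$ whenever $A$ is $r_L$--dense, and asked whether the converse holds \cite[Theorem 4.2 and Remark 4.3]{SW}. A positive answer would have given Corollary~\ref{DENSE} directly from Ekeland's principle, as in \cite[Proposition 2.1]{La}. We show that the answer depends on the norm.

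\begin{theorem}
The following are equivalent.
\begin{enumerate}
\item[(a)] Every $A\subseteq E\times E^*$ for which $A-G$ is dense is $r_L$--dense.
\item[(b)] There is $K>0$ with $r_L(b)\le K\operatorname{dist}(b,G)^2$ for all $b\in E\times E^*$.
\item[(c)] $J$ is single-valued and bi-Lipschitz.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $d:=\operatorname{dist}(\cdot,G)$. For real $t$, we have $d(tb)=|t|d(b)$ and $r_L(tb)=t^2r_L(b)$. The set $A-G$ is dense exactly when $\inf d(A-c)=0$ for every $c$. This gives (b)$\Rightarrow$(a).

(a)$\Rightarrow$(b). The set $A:=\{r_L\ge1\}$ is not $r_L$--dense. So there are $c=(y,y^*)$ and $\delta>0$ with $d\ge\delta$ on $A-c$. If $d(b)<\delta$, then neither $c+b$ nor $c-b$ belongs to $A$. Since $r_L$ is even and $j$ and $j^*$ are convex,
$$r_L(b)+\scal{y}{y^*}\le\tfrac12r_L(b+c)+\tfrac12r_L(b-c)<1.$$
By homogeneity, (b) holds with $K:=(1+|\scal{y}{y^*}|)/\delta^2$.

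(b)$\Rightarrow$(c). Let $(x,x^*),(z,z^*)\in\gra J$ and $v\in E$. Two subgradient inequalities give $j(z+v)\ge j(x)+\scal{z-x}{x^*}+\scal{v}{z^*}$. Hence
\begin{align*}
\scal{v}{z^*-x^*}&\le j(z+v)-j(x)-\scal{z+v-x}{x^*}\\
&=r_L(z+v,-x^*)\le K\big(\|z-x\|+\|v\|\big)^2.
\end{align*}
Take the supremum over $\|v\|=\tau$, divide by $\tau$, and let $\tau\downarrow\|z-x\|$. This gives $\|z^*-x^*\|\le4K\|z-x\|$. Since $x\in\partial j^*(x^*)$ and $z\in\partial j^*(z^*)$, the same argument applied to $j^*$ gives $\|z-x\|\le4K\|z^*-x^*\|$.

(c)$\Rightarrow$(b). The range of $J$ is complete, and it is dense by the Bishop--Phelps theorem. So $J$ is onto. Let $C$ be a Lipschitz constant for both $J$ and $J^{-1}$, and let $x^*=Jx$. Then
$$j(x+v)\le j(x)+\scal{v}{J(x+v)}\le j(x)+\scal{v}{x^*}+C\|v\|^2.$$
Similarly, $j^*(x^*+v^*)\le j^*(x^*)+\scal{x}{v^*}+C\|v^*\|^2$. Adding these inequalities gives
$$r_L(x+v,-x^*-v^*)\le C\|(v,v^*)\|^2-\scal{v}{v^*}\le(C+\tfrac12)\|(v,v^*)\|^2,$$
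which implies (b).
\end{proof}

\begin{remark}
The converse therefore holds in Hilbert spaces, and fails already in $\RR^2$ with the $\ell^1$ norm. Under (c), the estimates for $j$ and $j^*$ in the last part of the proof show that $E$ and $E^*$ have type $2$, so that $E$ also has cotype $2$. By Kwapie\'n's theorem \cite{Kw}, a space of type $2$ and cotype $2$ is isomorphic to a Hilbert space. Hence the converse fails in every Banach space that is not isomorphic to a Hilbert space.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AR} E. Asplund and R. T. Rockafellar, Gradients of convex functions, \emph{Trans. Amer. Math. Soc.} 139 (1969), 443--467.
\bibitem{AD} D. Azagra and R. Deville, Subdifferential Rolle's and mean value inequality theorems, \emph{Bull. Austral. Math. Soc.} 56 (1997), 319--329.
\bibitem{Ce} G. Cerami, Un criterio di esistenza per i punti critici su variet\`a illimitate, \emph{Istit. Lombardo Accad. Sci. Lett. Rend. A} 112 (1978), 332--336.
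\bibitem{Cl} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, second edition, SIAM, 1990.
\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Curves of descent, arXiv:1212.1231.
\bibitem{Ek} I. Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.} 47 (1974), 324--353.
\bibitem{Kw} S. Kwapie\'n, Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients, \emph{Studia Math.} 44 (1972), 583--595.
\bibitem{La} M. Lassonde, Br\o ndsted--Rockafellar property of subdifferentials of prox-bounded functions, arXiv:1306.5466.
\bibitem{S1} S. Simons, ``Densities'' and maximal monotonicity, \emph{J. Convex Anal.} 23 (2016), 1017--1050.
\bibitem{S2} S. Simons, Quasidensity: a survey and some examples, arXiv:1711.06165.
\bibitem{S3} S. Simons, A stand-alone analysis of quasidensity, arXiv:1907.07278.
\bibitem{SW} S. Simons and X. Wang, Weak subdifferentials, $r_L$--density and maximal monotonicity, arXiv:1412.4386. Published as: Ubiquitous subdifferentials, $r_L$--density and maximal monotonicity, \emph{Set-Valued Var. Anal.} 23 (2015), 631--642. We follow the numbering of the arXiv version.
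\bibitem{Za} C. Z\u alinescu, \emph{Convex Analysis in General Vector Spaces}, World Scientific, 2002.
\end{thebibliography}

\end{document}
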